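\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}[algorithm]{Theorem}
\newtheorem{definition}[algorithm]{Definition}
\newtheorem{examples}[algorithm]{Examples}
\newtheorem{lemma}[algorithm]{Lemma}
\newtheorem{proposition}[algorithm]{Proposition}
\newtheorem{corollary}[algorithm]{Corollary}
\newtheorem{remark}[algorithm]{Remark}
\newtheorem{problem}{Open question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{^{\mathrm{op}}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\AR}{\widetilde{R}}
\newcommand{\BR}{\underline{R}}
\newcommand{\BL}{\underline{L}}
\newcommand{\dg}{\trianglelefteq}
\newcommand{\mm}[1]{\langle #1\rangle}

\title{Commutative algorithms bound the exponent\\ of matrix multiplication without loss}
\author{Claude}
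\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that if two $n\times n$ matrices over a field can be multiplied with $r$
non-scalar multiplications, then $n^\omega\le r$, even when the algorithm relies
on the commutativity of the entries. The classical bound is $n^\omega\le 2r$.
The result covers programs with divisions, free rational preconditioning of one
operand, and approximate quadratic algorithms. It follows from a sharp inequality
valid for every bilinear map computed with $r$ multiplications: the direct sum of
the map and of its opposite has asymptotic rank at most $2r$. The proof combines
polarization with the shared-leg separation introduced by OpenAI to obtain
$\omega\le 9/4$, a bound that we do not improve.
We then turn to the product of an $n\times n$ matrix by its adjoint. Every
algorithm, whether or not it comes from a bilinear one, needs at least
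$2(n/2)^\omega$ multiplications for $A\cdot A\tr$ in characteristic different
from~$2$, and at least $n^\omega$ real multiplications for the complex
product~$A\cdot A^H$.
\end{abstract}

\tableofcontents

\section{Introduction}

Strassen's seven products for $2\times2$ matrices~\cite{Str69} give a sub-cubic
algorithm because they remain valid when the entries are themselves matrices. In
the same way, any \emph{bilinear} algorithm with $r$ products for $n\times n$
matrices shows that $n^\omega\le r$. Throughout this paper, $\omega$ is the
infimum of the feasible exponents over the field under consideration. It is now
known that $\omega\le 9/4$ over every field~\cite{OAI26,Lu26,ABZ26}.

We consider here algorithms that are not bilinear. The oldest example is
Winograd's~\cite{Win68}, built on the identity
\begin{equation}\label{eq:wino}
a_1b_1+a_2b_2=(a_1+b_2)(a_2+b_1)-a_1a_2-b_1b_2 .
\end{equation}
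It multiplies $4\times4$ matrices with $48$ multiplications, and was refined by
Waksman~\cite{Wak70}, Bini~\cite{Bin84} and Rosowski~\cite{Ros19}. Such
algorithms mix the two operands inside each factor and need the entries to
commute, so that blocks cannot be substituted for the entries. The standard way
around this is to convert them into bilinear algorithms, which doubles the number
of products (see~\cite{Str73} and~\cite[Ch.~14]{BCS97}, and~\cite{JaJ80} for a
study of this gap). The outcome, $n^\omega\le2r$, is of no use for the algorithms
just cited. Block variants of~\eqref{eq:wino} involving transposes appear
in~\cite{Ros19}, but to our knowledge no general method was known to remove the
factor two.

The same obstacle arises for the product of a matrix by its adjoint. Dumas, Pernet
and Sedoglavic~\cite{DPS21} reduce it to two general products and three recursive
calls of half size, when a skew-unitary matrix exists. Over the reals, improved
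block schemes were found in~\cite{RZL25,KGP25,YJ26}. The lower bounds
of~\cite{DPS21,YJ26} apply to particular classes of block schemes. The authors
of~\cite{DPS21} exhibit a commutative scheme that escapes their bound, and they
ask what can be done by algorithms that do not originate from bilinear ones.

Our starting point is that the factor two is not wasted: asymptotically, it pays
for a second, independent product with the operands in the opposite order. When
an adjoint is available, this second product is another instance of the first.
This gives the following results, where $\AR$ denotes the asymptotic rank.
\begin{enumerate}
\item If a bilinear map $T$ over a field is computed with $r$ multiplications,
  commutativity allowed, and $T\op(v,u)=T(u,v)$, then
  \[
  \AR(T\oplus T\op)\le 2r .
  \]
  If moreover $T\cong T\op$, then $\AR(T)\le r$ (Theorem~\ref{thm:main}). The
  algorithm may be a program with divisions and with free rational
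  preconditioning of one operand, or an approximate quadratic algorithm.
\item Such an algorithm for the product of an $m\times n$ by an $n\times p$
  matrix shows that $(mnp)^{\omega/3}\le r$. Sch\"onhage's asymptotic sum
  inequality also holds for these algorithms, with no change in its statement
  (Corollary~\ref{cor:tau}).
\item The first inequality is attained by approximate matrix-vector products.
  These also show that, in our model, the second one needs a hypothesis such as
  $T\cong T\op$ (Proposition~\ref{prop:sharp}).
\item For an $n\times n$ matrix $A$ over a field of characteristic different
  from~$2$, every algorithm for $A\cdot A\tr$ uses at least
  $2(n/2)^\omega>0.42\,n^\omega$ multiplications (Theorem~\ref{thm:gram}). This
  is the asymptotic rank of the two general products in the algorithm
  of~\cite{DPS21}. For the conjugate transpose over a separable quadratic
  extension, the bound is $n^\omega$ multiplications in the base field
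  (Proposition~\ref{prop:herm}).
\end{enumerate}

The main external ingredient is the separation of tensors sharing a leg, due to
OpenAI~\cite[Proposition~3.1]{OAI26} and sharpened in~\cite{Lu26,ABZ26}. We recall
its short proof. What we add is that the dot products created by separation are
exactly those consumed by the polarization of a commutative algorithm, so that the
two cancel. The bound for $A\cdot A\tr$ requires a different argument, based on
hashing.

Section~\ref{sec:prelim} fixes the notation and the model of computation.
Section~\ref{sec:rec} gives the recursion and the main theorem.
Section~\ref{sec:mm} applies it to matrix products and discusses its sharpness.
Section~\ref{sec:adj} deals with the product of a matrix by its adjoint.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bilinear maps and their opposites}

All vector spaces have finite dimension over a field $\F$, and bilinear maps
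$T:U\times V\to W$ are identified with tensors. We write $\mm{r}$ for $r$
independent scalar products, $\mm{m,n,p}$ for the product of an $m\times n$ by an
$n\times p$ matrix, and
\[
E_M=\mm{1,M,1}
\]
for the dot product of length~$M$.

We write $S\le T$ if $S(x,y)=C\,T(Ax,By)$ for some linear maps $A,B,C$. We write
$S\dg T$, and say that $T$ degenerates to $S$, if $C\,T(Ax,By)=S(x,y)+O(\eps)$
for linear maps with coefficients in $\F[\eps,\eps^{-1}]$. Both relations are
transitive and compatible with $\oplus$ and $\otimes$. The rank $R(T)$ and the
border rank $\BR(T)$ are the least $r$ such that $T\le\mm r$ and $T\dg\mm r$
respectively. The asymptotic rank $\AR(T)=\lim_k R(T^{\otimes k})^{1/k}$
satisfies~\cite[Ch.~15]{BCS97}
\begin{equation}\label{eq:AR}
\AR(T)^k\le\BR(T^{\otimes k})\quad\text{for all }k\ge1,
\qquad \AR(\mm{n,n,n})=n^\omega .
\end{equation}

Passing to the algebraic closure of $\F$ changes neither $\AR$ nor $\omega$.
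Indeed, a decomposition over the closure is defined over an extension of some
finite degree $e$, and all its tensor powers descend to $\F$ at the price of the
same factor~$e^2$. Algorithms over $\F$ remain valid over the closure. \emph{We
therefore extend the scalars to the algebraic closure in all the definitions and
proofs below.}

\begin{definition}
The \emph{opposite} of $T:U\times V\to W$ is the map $T\op:V\times U\to W$ given
by $T\op(v,u)=T(u,v)$. The map $T$ is \emph{self-opposite} if $T\cong T\op$.
\end{definition}

\begin{examples}\label{ex:op}
Since $(AB)\tr=B\tr A\tr$, we have $\mm{m,n,p}\op\cong\mm{p,n,m}$, and
$\mm{n,d,n}$ is self-opposite. More generally, the multiplication of an algebra is
self-opposite as soon as there is a linear bijection $\phi$ with
$\phi(xy)=\phi(y)\phi(x)$. This includes group algebras, quaternion algebras and
algebras of triangular matrices.
\end{examples}

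\begin{definition}
Given bilinear maps $T_h:U_h\times V_h\to W$, for $0\le h<M$, with the same output
space, their \emph{sum with common output} is the map
\[
(T_0\boxplus\dots\boxplus T_{M-1})\bigl((x_h)_h,(y_h)_h\bigr)=\sum_h T_h(x_h,y_h).
\]
\end{definition}

The direct sum $\bigoplus_hT_h$ has the same inputs, but returns the $M$ values
$T_h(x_h,y_h)$ separately.

In Sections~\ref{sec:mm} and~\ref{sec:adj} we use Strassen's duality~\cite{Str88}.
A \emph{spectral point} is a function $\lambda$ from tensors to non-negative reals
which is additive under $\oplus$, multiplicative under $\otimes$, monotone under
$\dg$, and such that $\lambda(\mm r)=r$. The duality theorem states that
\begin{equation}\label{eq:dual}
\AR(T)=\max_\lambda\lambda(T).
\end{equation}
Each spectral point has exponents $\alpha,\beta,\gamma\in[0,1]$ such that
\begin{equation}\label{eq:abc}
\lambda(\mm{m,n,p})=m^\alpha n^\beta p^\gamma .
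\end{equation}
By~\eqref{eq:AR} and~\eqref{eq:dual}, one of them satisfies
$\alpha+\beta+\gamma=\omega$.

\subsection{Commutative algorithms}

A \emph{quadratic map} $q:X\to W$ is a vector of quadratic forms, seen as formal
polynomials. A bilinear map on $U\times V$ is a quadratic map on $U\oplus V$. The
next measure is essentially Bini's commutative border rank~\cite{Bin84}.

\begin{definition}\label{def:L}
We denote by $\BL(q)$ the least $r$ for which there are linear forms $\ell_i,m_i$
on $X$ and vectors $w_i$ of $W$, with coefficients in $\F[\eps,\eps^{-1}]$, such
that
\begin{equation}\label{eq:quad}
\sum_{i=1}^r\ell_i(x)\,m_i(x)\,w_i=q(x)+O(\eps).
\end{equation}
Such an identity is an \emph{approximate quadratic algorithm}.
\end{definition}

Composing $q$ with linear maps on either side cannot increase $\BL(q)$. This
measure is also a lower bound for arbitrary straight-line programs, by Strassen's
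expansion argument~\cite{Str73}, which we adapt to allow preconditioning. As
usual, programs compute in the field of rational functions of the inputs, and
constants and linear combinations are free.

\begin{lemma}\label{lem:slp}
If a straight-line program computes a quadratic map $q$ with $r$ non-scalar
multiplications and divisions, then $\BL(q)\le r$. When $q(u,v)=T(u,v)$ is
bilinear, this remains true if the program receives for free any rational
functions of $u$ alone.
\end{lemma}

\begin{proof}
Since $\F$ is infinite, there is a point $x_0$ at which all the functions
occurring in the program are regular and no divisor vanishes. Expand each of them
into homogeneous parts, $f(x_0+x)=f_0+f_1(x)+f_2(x)+\cdots$. Then
\[
f_2=g_0h_2+h_0g_2+g_1h_1\ \text{ if } f=gh,\qquad
f_2=\frac{g_2-f_0h_2-f_1h_1}{h_0}\ \text{ if } f=g/h .
\]
Thus each non-scalar step enlarges the space needed to contain the quadratic parts
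by a single product of two linear forms. The inputs have no quadratic part, and
the quadratic part of $q(x_0+x)$ is $q(x)$. This proves the first claim.

The quadratic part of a function of $u$ alone is a form in $u$ alone. In the
second case we therefore get $\sum_{i\le r}\ell_im_iw_i=T(u,v)+Q(u)$, for some
quadratic map~$Q$. Replacing $u$ by $\eps u$ and $w_i$ by $w_i/\eps$ turns the
right-hand side into $T(u,v)+\eps Q(u)$.
\end{proof}

\section{A recursive use of commutative algorithms}\label{sec:rec}

\subsection{Polarization}

The \emph{polar map} of a quadratic map $q$ is the bilinear map
\[
b_q(x,y)=q(x+y)-q(x)-q(y).
\]

\begin{lemma}\label{lem:polar}
If $\BL(q)\le r$, then $b_q\dg\mm r\otimes E_2$. In particular, if $T$ is bilinear
and $\BL(T)\le r$, then
\begin{equation}\label{eq:polar}
T\boxplus T\op\dg\mm r\otimes E_2 .
\end{equation}
\end{lemma}

\begin{proof}
Polarizing~\eqref{eq:quad} gives, in every characteristic,
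\[
\sum_{i=1}^r\bigl(\ell_i(x)m_i(y)+m_i(x)\ell_i(y)\bigr)w_i=b_q(x,y)+O(\eps),
\]
and each parenthesis is a dot product of length two. If $q(u,v)=T(u,v)$, then
$b_q\bigl((u,v),(u',v')\bigr)=T(u,v')+T\op(v,u')$.
\end{proof}

The classical conversion discards $T\op$ on the left of~\eqref{eq:polar} and
counts $E_2$ as two products on the right. We keep both. If $U=V$ and
$T(u,v)=\pm T(v,u)$, the left-hand side is $T\otimes E_2$. Then $E_2$ appears on
both sides and the relation can be iterated as it stands. For square matrices,
however, the left-hand side is isomorphic to
\[
\bigl((X_1,X_2),(Y_1,Y_2)\bigr)\longmapsto X_1Y_1+(X_2Y_2)\tr .
\]
Its $j$-th tensor power is a sum of $2^j$ matrix products, each subject to a
different partial transposition. To undo these transpositions, we first have to
pull the summands apart.

\subsection{Separating the outputs}

Algorithm~\ref{alg:sep} is the known separation of a shared leg, written here for
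a shared output. The square weights come from~\cite{OAI26}, and the count $2M-1$
from~\cite[Proposition~2.1]{Lu26} and~\cite[Proposition~3.5]{ABZ26}.

\begin{algorithm}[htb]
\caption{Separation of a sum with common output}\label{alg:sep}
\begin{algorithmic}
\Require A routine for $B=T_0\boxplus\dots\boxplus T_{M-1}$, and distinct
  $t_0,\dots,t_{2M-2}\in\F$;
\Require $x_{h,a}\in U_h$ and $y_{h,a}\in V_h$ for $0\le h,a<M$ (set $y_{h,a}=0$
  for other $a$).
\Ensure $\sum_a T_g(x_{g,a},y_{g,a})+O(\eps)$, for each $0\le g<M$.
\State $X_a\gets\bigl(\eps^{h^2+2ha}\,x_{h,a}\bigr)_h$ for $0\le a<M$
\State $Y_b\gets\bigl(\eps^{-2hb}\,y_{h,b-h}\bigr)_h$ for $0\le b\le 2M-2$
\State $X'_s\gets\sum_a t_s^aX_a$ for $0\le s\le2M-2$
\State Find $(Y'_s)_s$ such that $Y_b=\sum_s t_s^bY'_s$ for all $b$
  \Comment{Vandermonde system}
\State $P_s\gets B(X'_s,Y'_s)$ for $0\le s\le2M-2$ \Comment{$2M-1$ calls}
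\State \Return $\eps^{g^2}\sum_s t_s^gP_s$ for $0\le g<M$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\cite{OAI26,Lu26,ABZ26}]\label{lem:sep}
Algorithm~\ref{alg:sep} is correct. Hence
\[
(T_0\oplus\dots\oplus T_{M-1})\otimes E_M\ \dg\
\mm{2M-1}\otimes(T_0\boxplus\dots\boxplus T_{M-1}).
\]
\end{lemma}

\begin{proof}
By bilinearity,
\[
\sum_st_s^gP_s=\sum_aB\Bigl(X_a,\sum_st_s^{a+g}Y'_s\Bigr)=\sum_aB(X_a,Y_{a+g}).
\]
As $g^2+(h^2+2ha)-2h(a+g)=(g-h)^2$, the output of index $g$ equals
\[
\sum_{h,a}\eps^{(g-h)^2}\,T_h(x_{h,a},y_{h,a+g-h})
=\sum_aT_g(x_{g,a},y_{g,a})+O(\eps).
\]
Apart from the calls to $B$, all the steps are linear and keep the two inputs
separate.
\end{proof}

\subsection{The recursion}

Algorithm~\ref{alg:sep} returns dot products of length $M$ whose entries are
multiplied by the maps $T_g$. For $M=2^j$, dot products of that very length are
what the $j$-th power of~\eqref{eq:polar} consumes. They can thus be handed from
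one level of the recursion to the next, and be paid for only once. This use of a
tensor as a catalyst is standard, see for instance~\cite[\S1.2.2]{ABZ26}.

\begin{theorem}\label{thm:main}
Let $T$ be a bilinear map over a field, with $\BL(T)\le r$. Then
\[
\AR(T\oplus T\op)\le2r ,
\]
and $\AR(T)\le r$ if $T$ is self-opposite. More precisely, over the algebraic
closure and for all $j,k\ge1$,
\begin{align}
\BR\bigl((T\oplus T\op)^{\otimes jk}\bigr)&\le2^{j+k}(2r)^{jk},\label{eq:fin1}\\
\BR\bigl(T^{\otimes jk}\bigr)&\le2^{2j+k}\,r^{jk}
\qquad\text{if $T$ is self-opposite.}\label{eq:fin2}
\end{align}
\end{theorem}

\begin{proof}
Let $S=T\oplus T\op$ and $M=2^j$. Let $T_0,\dots,T_{M-1}$ be the tensor products
of $j$ factors, each chosen among $T$ and $T\op$. They all have the output space
$W^{\otimes j}$, and by distributivity
\[
S^{\otimes j}\cong T_0\oplus\dots\oplus T_{M-1},\qquad
(T\boxplus T\op)^{\otimes j}\cong T_0\boxplus\dots\boxplus T_{M-1}.
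\]
Apply Lemma~\ref{lem:sep}, and then the $j$-th power of~\eqref{eq:polar}. Since
$E_2^{\otimes j}\cong E_M$, we obtain
\begin{equation}\label{eq:step}
S^{\otimes j}\otimes E_M\ \dg\ \mm{2M}\otimes(T\boxplus T\op)^{\otimes j}
\ \dg\ \mm{2Mr^j}\otimes E_M .
\end{equation}

Suppose in general that $A\otimes C\dg\mm c\otimes C$, with $C\ne0$. If
$A^{\otimes i}\otimes C\dg\mm{c^i}\otimes C$, then
\[
A^{\otimes(i+1)}\otimes C\dg\mm{c^i}\otimes A\otimes C\dg\mm{c^{i+1}}\otimes C .
\]
By induction, and because $\mm1\le C\le\mm{R(C)}$, it follows that
\begin{equation}\label{eq:cat}
\BR(A^{\otimes k})\le c^kR(C).
\end{equation}
Taking $A=S^{\otimes j}$, $C=E_M$ and $c=2(2r)^j$ gives~\eqref{eq:fin1}.

If $T$ is self-opposite, then $S^{\otimes j}\cong\mm M\otimes T^{\otimes j}$. With
$C=\mm M\otimes E_M$, whose rank is at most $4^j$, Equation~\eqref{eq:step} reads
$T^{\otimes j}\otimes C\dg\mm{2r^j}\otimes C$. Now~\eqref{eq:cat}
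gives~\eqref{eq:fin2}.

Finally take $j=k$. By~\eqref{eq:AR} we get $\AR(S)\le2^{2/k}\cdot2r$ and, in the
self-opposite case, $\AR(T)\le2^{3/k}r$. It remains to let $k$ tend to infinity.
\end{proof}

\section{Matrix products and algebras with an adjoint}\label{sec:mm}

\subsection{Bounds on the exponent}

Theorem~\ref{thm:main}, Examples~\ref{ex:op} and Lemma~\ref{lem:slp} immediately
give the following.

\begin{corollary}\label{cor:alg}
Let $T$ be $\mm{n,d,n}$, or the multiplication of a finite-dimensional algebra
with a linear anti-automorphism. If a straight-line program computes $T$ with $r$
non-scalar operations, or more generally if $\BL(T)\le r$, then
$R(T^{\otimes k})\le(r+o(1))^{k}$. In particular,
\[
n^\omega\le\BL(\mm{n,n,n})\qquad\text{for every }n .
\]
\end{corollary}

A rectangular product need not be self-opposite. It has nevertheless the same
volume as its opposite, and this is enough to extend the asymptotic sum inequality
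of~\cite{Sch81}.

\begin{corollary}\label{cor:tau}
Over any field, and for all formats $(m_i,n_i,p_i)$,
\[
\sum_i(m_in_ip_i)^{\omega/3}\le\BL\Bigl(\bigoplus_i\mm{m_i,n_i,p_i}\Bigr).
\]
\end{corollary}

\begin{proof}
Let $T$ be this direct sum, and take a spectral point with
$\alpha+\beta+\gamma=\omega$. Permuting the three legs of all tensors cyclically
yields spectral points with exponents $(\beta,\gamma,\alpha)$ and
$(\gamma,\alpha,\beta)$. By the inequality of arithmetic and geometric means, the
average of these three points at $\mm{m,n,p}$ is at least $(mnp)^{\omega/3}$.
Their average at $T\oplus T\op$ is thus at least
$2\sum_i(m_in_ip_i)^{\omega/3}$. It is at most $2\BL(T)$ by~\eqref{eq:dual} and
Theorem~\ref{thm:main}.
\end{proof}

Table~\ref{tab:exp} shows what some known commutative algorithms imply. For each
of them, the classical conversion gives an exponent larger than~$3$. The last two
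lines use~\eqref{eq:wino} with the terms $a_1a_2$ left to preconditioning or,
equivalently, the approximate form~\eqref{eq:bini} below.

\begin{table}[htbp]\centering
\begin{tabular}{llrr}
\toprule
Algorithm & Format & $r$ & Bound on $\omega$\\
\midrule
Winograd~\cite{Win68} & $\mm{4,4,4}$ & $48$ & $2.793$\\
Rosowski~\cite{Ros19} & $\mm{3,3,3}$ & $21$ & $2.772$\\
Waksman~\cite{Wak70} & $\mm{4,4,4}$ & $46$ & $2.762$\\
\midrule
Approximate~\cite{Win68,Bin84} & $\mm{2,2,2}$ & $6$ & $2.585$\\
Approximate~\cite{Win68,Bin84} & $\mm{3,2,1}$ & $4$ & $2.322$\\
\bottomrule
\end{tabular}
\caption{The exponent $3\log r/\log(mnp)$ of some commutative algorithms, rounded
up.}\label{tab:exp}
\end{table}

\begin{remark}
None of these values improves on $9/4$. The last one is obtained
in~\cite[Section~4]{ABZ26} from a tensor of Strassen~\cite{Str87}. This is no
coincidence: the polar map of $\mm{m,2,1}$ is the product of that tensor
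by~$E_2$.
\end{remark}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
For $T=\mm{m,2,1}$, we have
\[
\BL(T)=m+1,\qquad\AR(T\oplus T\op)=2m+2,\qquad\AR(T)=2m .
\]
Hence the first inequality of Theorem~\ref{thm:main} is attained, and the ratio
$\AR(T)/\BL(T)$ can be arbitrarily close to $2$ for maps that are not
self-opposite.
\end{proposition}

\begin{proof}
For $1\le i\le m$,
\begin{equation}\label{eq:bini}
\eps^{-1}\bigl((\eps a_{i1}+b_2)(\eps a_{i2}+b_1)-b_1b_2\bigr)
=a_{i1}b_1+a_{i2}b_2+O(\eps),
\end{equation}
so that $\BL(T)\le m+1$. The asymptotic rank of a tensor is at least the rank of
its flattening along the first input. This rank is $2m$ for $T$ and $2m+2$ for
$T\oplus T\op$. The equalities follow from $R(T)\le2m$ and from
$2m+2\le\AR(T\oplus T\op)\le2\BL(T)\le2m+2$.
\end{proof}

\begin{remark}
Two other strengthenings of Theorem~\ref{thm:main} are false, even for
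self-opposite maps. The asymptotic rank cannot be replaced by the border rank,
since over $\mathbb C$ we have $\BL(\mm{2,2,2})\le6$ and
$\BR(\mm{2,2,2})=7$~\cite{Lan06}. Free preconditioning cannot be granted to both
operands, since~\eqref{eq:wino} then computes $E_2$ with one multiplication,
whereas $\AR(E_2)=2$.
\end{remark}

\section{Lower bounds for the product of a matrix by its adjoint}\label{sec:adj}

The product of a matrix by its adjoint is a quadratic map. By
Lemma~\ref{lem:slp}, a lower bound on $\BL$ applies to every straight-line program
for it, whatever use is made of blocks, of adjoints of intermediate results, of
skew-unitary matrices or of commutativity.

\subsection{Quadratic extensions and conjugation}

\begin{proposition}\label{prop:herm}
Let $\mathbb E$ be a separable quadratic extension of a field $\mathbb K$. For
$A\in\mathbb E^{n\times d}$, consider $q(A)=A\cdot A^H$ as a quadratic map over
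$\mathbb K$. Then $\BL(q)\ge\AR(\mm{n,d,n})$. In particular $\BL(q)\ge n^\omega$
when $d=n$.
\end{proposition}

\begin{proof}
Let $\F$ be the algebraic closure of $\mathbb K$. Then
$\mathbb E\otimes_{\mathbb K}\F\cong\F\times\F$, and conjugation exchanges the two
factors. The matrix $A$ becomes a pair $(X,Y)$ of independent matrices, with
$A^H=(Y\tr,X\tr)$ and $q(A)=(XY\tr,YX\tr)$. Thus $\BL(q)\ge\BL(\mm{n,d,n})$, and
Theorem~\ref{thm:main} applies.
\end{proof}

The same splitting shows that the general product in $\mathbb E^{n\times n}$ has
asymptotic rank $2n^\omega$ over $\mathbb K$. The bound is exactly half of this
value.

\subsection{The symmetrized outer product}

For the transposition, the two factors do not become independent over any
extension, and we have to study the polar map itself. For $\eta=\pm1$ and
$x,y\in\F^n$, let
\[
\Sigma_\eta(x,y)=xy\tr+\eta\,yx\tr,
\qquad
\rho=\begin{cases}1&\text{if }1+\eta\ne0\text{ in }\F,\\
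1-1/n&\text{otherwise.}\end{cases}
\]
We show that, up to the factor $\rho$, this map is asymptotically worth at least
two independent outer products of half size. The proof uses hashing as
in~\cite{CW90}, square weights as in~\cite{Str87}, and the recovery of missing
outputs by random symmetries as in~\cite{KK19,DWZ23}.

\begin{proposition}\label{prop:sym}
For $n\ge2$ and for every spectral point $\lambda$ with exponents
$(\alpha,\beta,\gamma)$,
\[
\lambda(\Sigma_\eta)\ge2\rho\,(n/2)^{\alpha+\gamma}.
\]
\end{proposition}

\begin{proof}
The output is determined by its lower triangle. As a trilinear form,
\[
\Sigma_\eta=\sum_{(i,j)\in\Omega}c_{ij}\,x_i\,y_j\,z_{\{i,j\}},\qquad c_{ij}\ne0,
\]
where $\Omega$ consists of all the pairs if $1+\eta\neq0$, and of the pairs with
$i\ne j$ otherwise. In both cases $|\Omega|=\rho n^2$.

The terms of $\Sigma_\eta^{\otimes k}$ are indexed by the pairs $(u,v)$ of words in
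$\{1,\dots,n\}^k$ such that $(u_e,v_e)\in\Omega$ at every position $e$. The term
$(u,v)$ is a non-zero multiple of $x_uy_vz_{[u,v]}$, where $[u,v]$ is the sequence
of the unordered pairs $\{u_e,v_e\}$. A given variable $z$ occurs in at most $2^k$
terms, and these terms have distinct words~$u$. Set
\[
N=n^k,\qquad p=2^{k+2},\qquad m=\lceil(n/2)^k\rceil,
\qquad\text{so that}\quad 4N/p\le m\le8N/p .
\]

\emph{Step 1: hashing.} Choose independent uniform elements $h_e(i)$ of $\Z/p\Z$,
for $1\le e\le k$ and $1\le i\le n$, and let $h(u)=\sum_eh_e(u_e)$. Two distinct
words have the same hash with probability $1/p$. Moreover $h(u)+h(v)$ depends only
on $[u,v]$. Call a term $(u,v)$ \emph{good} if
\begin{itemize}
\item[(a)] no other term $(u',v')$ satisfies both $[u',v']=[u,v]$ and
  $h(u')=h(u)$;
\item[(b)] at most $m$ words have hash $h(u)$, and at most $m$ words have hash
  $h(v)$.
\end{itemize}
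Condition~(a) fails with probability at most $2^k/p=1/4$. The expected number of
words other than $u$ with hash $h(u)$ is less than $N/p\le m/4$, and likewise
for~$v$. By Markov's inequality, each half of~(b) fails with probability at
most~$1/4$. We can therefore fix $h$ such that at least $|\Omega|^k/4$ terms are
good.

For $s,t\in\Z/p\Z$, let $f(u)$ and $g(v)$ be the representatives in
$\{0,\dots,p-1\}$ of $h(u)+s$ and $h(v)+t$. When $s$ and $t$ are uniform and
independent, a given term satisfies $f(u)=g(v)<p/2$ with probability $1/(2p)$. We
can therefore fix $s,t$ such that the set $G$ of good terms with $f(u)=g(v)<p/2$
has size
\begin{equation}\label{eq:G}
|G|\ge\frac{|\Omega|^k}{8p}=\frac{\rho^kN^2}{8p}.
\end{equation}

\emph{Step 2: degeneration to the terms of $G$.} Set to zero the $x_u$ with
$f(u)\ge p/2$, the $y_v$ with $g(v)\ge p/2$, and the variables $z$ that occur in
no term of~$G$. For $z=z_{[u,v]}$, let $\sigma(z)\in\{0,\dots,p-1\}$ represent
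$h(u)+h(v)+s+t$. Every remaining term satisfies $f(u)+g(v)=\sigma(z)$ in $\Z$,
because both sides lie in $\{0,\dots,p-1\}$ and agree modulo~$p$.

Multiply $x_u$ by $\eps^{2f(u)^2}$, $y_v$ by $\eps^{2g(v)^2}$, and $z$ by
$\eps^{-\sigma(z)^2}$. A remaining term is multiplied by $\eps^{(f(u)-g(v))^2}$,
so that all the terms of $G$ survive at $\eps=0$. Conversely, let $(u',v')$
survive. Its variable $z$ occurs in some $(u,v)\in G$, and
$f(u')=\sigma(z)/2=f(u)$. Then $(u',v')=(u,v)$ by~(a). The surviving terms are
thus exactly those of $G$, and they have distinct variables~$z$. After rescaling
these variables, we obtain
\begin{equation}\label{eq:H}
H=\sum_{(u,v)\in G}x_u\,y_v\,z_{u,v}\ \dg\ \Sigma_\eta^{\otimes k}.
\end{equation}

\emph{Step 3: recovering the missing outputs.} Sort the terms of $H$ into $p/2$
groups, according to the value of $f(u)=g(v)$. Different groups have no variable
in common. By~(b), each group involves at most $m$ variables $x$ and at most $m$
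variables~$y$. Up to unused variables, $H$ is therefore obtained from
\[
K=\mm{p/2}\otimes\mm{m,1,m}
\]
by keeping $|G|$ of its $pm^2/2$ outputs. By~\eqref{eq:G} and $m\le8N/p$, the
proportion of the outputs that are kept is
\[
\delta=\frac{2|G|}{pm^2}\ge\frac{\rho^k}{256}.
\]
The permutations of the groups, of the rows and of the columns form a group of
symmetries of $K$ which is transitive on the outputs. Apply $\kappa$ independent
uniform elements of this group to the set of kept outputs. A given output lies in
none of the $\kappa$ images with probability
$(1-\delta)^\kappa\le\exp(-\delta\kappa)$. For
$\kappa=\lceil\delta^{-1}\ln(pm^2)\rceil$, the union bound shows that some choice
covers all the outputs. Run $\kappa$ copies of $H$ on the correspondingly permuted
inputs, and read each output from one copy that computes it. This shows that
$K\le\mm\kappa\otimes H$.

Together with~\eqref{eq:abc} and~\eqref{eq:H}, this gives
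\[
2^k(n/2)^{k(\alpha+\gamma)}\le\frac p2\,m^{\alpha+\gamma}=\lambda(K)
\le\kappa\,\lambda(\Sigma_\eta)^k .
\]
For fixed $n$ we have $\kappa=O(k\rho^{-k})$. We conclude by taking $k$-th roots
and letting $k$ tend to infinity.
\end{proof}

\subsection{Transposition and the quaternion algebra}

\begin{theorem}\label{thm:gram}
Let $n\ge2$, let $J$ be an invertible $d\times d$ matrix over a field with
$J\tr=\eta J$, $\eta=\pm1$, and let $q(A)=A\cdot J\cdot A\tr$ for $A$ of size
$n\times d$. Let $\rho=1$ if $1+\eta\neq0$ in the field, and $\rho=1-1/n$
otherwise. Then
\begin{align*}
\BL(q)&\ge2\rho\,(n/2)^\omega&&\text{if }d=n,\\
\BL(q)&\ge2\rho\,\AR(\mm{n/2,d/2,n/2})&&\text{if $n$ and $d$ are even.}
\end{align*}
In particular, in characteristic different from $2$, every straight-line program
for the product of an $n\times n$ matrix by its transpose has at least
$2(n/2)^\omega\ge2^{-5/4}n^\omega$ non-scalar operations.
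\end{theorem}

\begin{proof}
The polar map is $b_q(A,B)=AJB\tr+BJA\tr=P+\eta P\tr$, where $P=(AJ)B\tr$. If
$a_e$ and $b_e$ denote the columns of $AJ$ and of $B$, it equals
$\sum_{e=1}^d\Sigma_\eta(a_e,b_e)$. As $J$ is invertible,
$b_q\cong\Sigma_\eta\otimes E_d$. By Lemma~\ref{lem:polar}, every spectral point
satisfies $\lambda(\Sigma_\eta)\,d^\beta\le\BL(q)\,2^\beta$. With
Proposition~\ref{prop:sym}, this gives
\[
\BL(q)\ge2\rho\,(n/2)^{\alpha}(d/2)^\beta(n/2)^{\gamma}.
\]
The first bound follows by choosing a point with $\alpha+\beta+\gamma=\omega$, and
the second one from~\eqref{eq:dual} and~\eqref{eq:abc}. For the last statement,
take $J=I$, and use Lemma~\ref{lem:slp} and the bound
$\omega\le9/4$~\cite[Theorem~1.1]{ABZ26}.
\end{proof}

\begin{remark}
For even $n$, the classical argument extracts $\mm{n/2,n,n/2}$ from the
off-diagonal block of $A\cdot A\tr$, and then loses a factor two to commutativity.
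In terms of asymptotic rank it yields $\frac12\AR(\mm{n/2,n,n/2})$, which is at
most $(n/2)^\omega$. In characteristic different from $2$,
Theorem~\ref{thm:gram} at least doubles this bound.
\end{remark}

\begin{corollary}
Let $\mathbb K$ have characteristic different from $2$, and let $A$ be an
$n\times n$ matrix over the quaternions $\mathbb H(\mathbb K)$. Every
straight-line program over $\mathbb K$ for $A\cdot A^H$ has at least
$(2-1/n)\,n^\omega$ non-scalar operations.
\end{corollary}

\begin{proof}
Over the algebraic closure, quaternions become $2\times2$ matrices, and
conjugation becomes $x\mapsto J_2\,x\tr J_2^{-1}$ with
$J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $A$ is a
generic matrix of order $2n$, and $A\cdot A^H=(AJA\tr)J^{-1}$ with
$J=I_n\otimes J_2$. Apply Theorem~\ref{thm:gram} in order $2n$, with $\eta=-1$.
\end{proof}

\section{Perspective}

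A search for small matrix multiplication algorithms, if its aim is the exponent,
no longer needs to be restricted to bilinear ones. It may range over all the
identities of the form~\eqref{eq:quad}, and it may ignore the error terms that
depend only on the first operand. Our recursion is explicit, but it is
approximate, and the overhead in~\eqref{eq:fin2} only becomes negligible at very
large sizes. We make no claim about its practical value.

The maps of Proposition~\ref{prop:sharp} rely on approximation or on
preconditioning, and say nothing about exact programs.

\begin{problem}
Does $\AR(T)\le r$ hold for every bilinear map $T$, self-opposite or not, that is
computed exactly and without preconditioning with $r$ non-scalar operations?
\end{problem}

The bounds of Section~\ref{sec:adj} compare the product by the adjoint with the
asymptotic rank of a general product, which may be smaller than its actual cost.
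On this scale we obtain the fraction $1/2$ for the conjugate transpose over a
separable quadratic extension. For the transpose in characteristic different
from~$2$ we obtain $2^{1-\omega}$, which equals $1/2$ only if $\omega=2$.

\begin{problem}
Does the product of an $n\times n$ matrix by its transpose require
$(1/2-o(1))\,n^\omega$ non-scalar operations?
\end{problem}

\end{document}
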